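\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\osc}[1]{^{\langle #1\rangle}}

\title{Sharp Bounds for Geometric Nonwindowed Scattering Transforms\\ on Compact Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\M$ be any closed, connected Riemannian manifold and let $1<q\le 2$. We show that the Lipschitz constant of the $m$-layer $q$-nonwindowed geometric scattering transform on $\Lb^q(\M)$ is bounded above and below by expressions of the form $(1+c\frac{2-q}{q-1})^{m/2}$. For heat wavelets it lies between $(0.9/\sqrt{q-1})^m$ and $(2/\sqrt{q-1})^m$, whatever the dimension and the geometry. We then prove that the optimal rearrangement invariant domain at $q=1$ is $\Lb\log^{m/2}\Lb$. Lastly, on $\Lb^2(\M)$, the first $M$ layers together have norm of exact order $M^{1-1/q}$ and Lipschitz constant of exact order $M^{1/2}$.
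\end{abstract}

\section{Introduction}

Throughout, $\M$ is a smooth, compact, connected Riemannian manifold of dimension $n\ge1$ with no boundary. Its geodesic distance is $r$, its Laplace--Beltrami operator is $\Delta$, and $\mu$ is its volume measure, normalized so that $\mu(\M)=1$. We write $\|\cdot\|_q$ for the norm of $\Lb^q(\M)$, $L=-\Delta$, and $P_t=e^{-tL}$. Signals are real valued, although linear operators will also be applied to complex functions. The circle $\T=\R/2\pi\Z$ likewise carries its normalized measure.

The scattering transform of Mallat \cite{mallat} is a model of a convolutional network in which the filters are fixed wavelets and the nonlinearity is the modulus. Perlmutter, Gao, Wolf and Hirn \cite{geometric} carried it to compact manifolds by using spectral filters, and Chew et al.\ \cite{measure} extended it to measure spaces. In these works the nonwindowed transform records the $\Lb^1$ norm of each propagated signal. It is Lipschitz on $\Lb^2(\M)$ even when infinitely many layers are kept.

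In applications one often records $\Lb^q$ norms, which are called scattering moments \cite{pointcloud}. Their Euclidean theory is due to Chua, Hirn and Little \cite{chl}. On manifolds, the closest result is the main theorem of Chua and Yang \cite[Section 4.2]{chuayang}. It says that for $1<q<2$ the $m$-th layer $\Sb_q^m$ satisfies
\begin{equation}\label{eq:CY}
\|\Sb_q^mf-\Sb_q^mg\|_{\ell^2}^q\le C_q^m\|f-g\|_q^q,
\end{equation}
provided that two constants comparing geodesic and coordinate distances satisfy $c_1c_2<2$. The constant $C_q$ is unspecified and depends on $\M$. It comes from interpolating a weak type $(1,1)$ bound, which costs a factor of order $(q-1)^{-1}$ per layer as $q\to1$. Chua and Yang point out two limitations of their result: the condition on the manifold, and the restriction to finitely many layers.

We replace \eqref{eq:CY} by a two-sided estimate that holds on every $\M$, and we find its endpoint form at $q=1$. We also show that the restriction to finitely many layers is necessary for every $q>1$, and we determine the exact rate of divergence.

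\subsection{Stability and Depth}

Let $\Lambda_m(q)$ be the Lipschitz constant of $\Sb_q^m:\Lb^q(\M)\to\ell^2(\Z^m)$, with the wavelets normalized to be nonexpansive on $\Lb^2(\M)$. Our main result, Theorem \ref{thm:main}, gives
\begin{equation}\label{eq:intro}
\Big(1+\frac1{15}\,\frac{2-q}{q-1}\Big)^{m/2}\le\Lambda_m(q)\le\Big(1+A\,\frac{2-q}{q-1}\Big)^{m/2},\qquad 1<q\le2,\quad m\ge1,
\end{equation}
for all the wavelets of \cite{chuayang}, where $A$ depends on neither $q$ nor $m$. Thus the true cost of a layer is of order $(q-1)^{-1/2}$. Moreover, when $q<2$, no choice of manifold or low pass filter avoids exponential growth in $m$. For heat wavelets the geometry drops out altogether, and
\[
\Big(\frac{0.9}{\sqrt{q-1}}\Big)^m\le\Lambda_m(q)\le\Big(\frac{2}{\sqrt{q-1}}\Big)^m .
\]
Theorem \ref{thm:endpoint} shows that $\Sb_1^m$ is Lipschitz on $\Lb\log^{m/2}\Lb$ and bounded on no larger rearrangement invariant space. Theorem \ref{thm:layers} treats the first $M$ layers together on $\Lb^2(\M)$. For $1<q<2$ their norm and their Lipschitz constant have different exact orders, namely $M^{1-1/q}$ and $M^{1/2}$.

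The upper bounds build on known methods. That Littlewood--Paley inequalities for the heat semigroup need no geometric hypothesis goes back to Stein \cite{stein}. We follow Hyt\"onen and Naor \cite{hn} in controlling differences of a semigroup by martingale cotype (see also \cite{xu21}), and we use the sharp convexity inequality of Ricard and Xu \cite{rx}. The endpoint bound then follows by Yano's extrapolation argument \cite{yano}. It is a nonlinear analogue of the Zygmund--Bonami inequalities for lacunary series, for which see \cite{bcpv}.

The main new step is in the lower bounds. We show that the whole nonlinear cascade, on any manifold, reproduces a cascade of martingale differences on a discrete cube. Imitating martingales by widely separated frequencies is an idea from the linear theory \cite{bourgain,xu98}, and F\"uhr and Getter \cite{fg} used separated scales to produce slow energy decay in Euclidean scattering.

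\section{A Review of Geometric Scattering Moments}

\subsection{Spectral Filters and Wavelets}

As in \cite{chuayang}, let $G$ be a nonnegative, nonincreasing Schwartz function on $[0,\infty)$ with $G(0)>0$. We normalize $G(0)=1$, which only divides the $m$-th layer by $G(0)^m$. Set
\[
\omega(\lambda)=G(\lambda/2)^2-G(\lambda)^2,\qquad \psi=\sqrt\omega,\qquad \Psi_j=\psi(2^jL),\quad j\in\Z .
\]
The choice $G(\lambda)=e^{-\lambda}$ gives the \emph{heat wavelets}. Each $\Psi_j$ has a smooth kernel, so it is bounded on $\Lb^1(\M)$ and compact on $\Lb^2(\M)$. We have $0\le\omega(\lambda)\le C\min(\lambda,\lambda^{-1})$, and $\sum_j\omega(2^j\lambda)=1$ for $\lambda>0$. Since $\omega(0)=0$, this gives
\begin{equation}\label{eq:frame}
\sum_{j\in\Z}\|\Psi_jf\|_2^2=\|f\|_2^2-\Big|\int_\M f\,d\mu\Big|^2 .
\end{equation}

\subsection{The Nonwindowed Scattering Transform}

For a path $p=(j_1,\dots,j_m)$ of length $|p|=m\ge1$, and for $1\le q\le2$, define
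\[
U[j]f=|\Psi_jf|,\qquad U[p]=U[j_m]\cdots U[j_1],\qquad \Sb_q^mf=\big(\|U[p]f\|_q\big)_{p\in\Z^m}.
\]
The same symbols are used on $\T$. Concatenation of paths is written $(p,p')$, and $p-k$ is the path obtained by subtracting $k$ from every entry of $p$. The quantities of interest are
\[
B_m(q)=\sup_{f\ne0}\frac{\|\Sb_q^mf\|_{\ell^2}}{\|f\|_q},\qquad
\Lambda_m(q)=\sup_{f\ne g}\frac{\|\Sb_q^mf-\Sb_q^mg\|_{\ell^2}}{\|f-g\|_q},
\]
and neither is affected by the normalization of $\mu$.

Let $W_q$ be the best constant in $\sum_j\|\Psi_jf\|_q^2\le W_q^2\|f\|_q^2$ for complex $f$. By \eqref{eq:frame}, $W_2\le1$. Since $|U[j]f-U[j]g|\le|\Psi_j(f-g)|$, induction on $m$ gives
\begin{equation}\label{eq:iterate}
\sum_{|p|=m}\|U[p]f-U[p]g\|_q^2\le W_q^{2m}\|f-g\|_q^2
\end{equation}
whenever $f,g\in\Lb^1(\M)$ and $f-g\in\Lb^q(\M)$. In particular, $B_m(q)\le\Lambda_m(q)\le W_q^m$.

\section{Littlewood--Paley Bounds and Transference}

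This section contains the tools for the rest of the paper. We first bound $W_q$, and then construct the signals that will show our estimates are optimal.

\subsection{A Littlewood--Paley Inequality on Every Manifold}

\begin{lemma}[{\cite[Theorem 1]{rx}}]\label{lem:RX}
If $1<q\le2$ and $\mathcal E$ is a conditional expectation on a probability space, then every complex $X\in\Lb^q$ satisfies $\|\mathcal EX\|_q^2+(q-1)\|X-\mathcal EX\|_q^2\le\|X\|_q^2$.
\end{lemma}

The next lemma is a version of the argument in \cite[Section 4.A]{hn} with an explicit constant.

\begin{lemma}\label{lem:heat}
For $1<q\le2$ and $0<s<t$,
\[
\sum_{j\in\Z}\|(P_{2^js}-P_{2^jt})f\|_q^2\le\frac{\lceil\log_2(t/s)\rceil}{q-1}\,\|f\|_q^2 .
\]
\end{lemma}

\begin{proof}
Let $(X,Y)$ be a random point of $\M\times\M$ whose density is the heat kernel at time $u$. Both marginals are $\mu$, and
\[
\E[g(Y)\mid X]=P_ug(X),\qquad \E[g(Y)-P_ug(X)\mid Y]=(g-P_{2u}g)(Y).
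\]
Lemma \ref{lem:RX} therefore gives $(q-1)\|g-P_{2u}g\|_q^2\le\|g\|_q^2-\|P_ug\|_q^2$. Take $g=P_{s/2}f$ and $u=(t-s)/2$. Then $P_sf-P_tf=P_{s/2}(g-P_{2u}g)$, and $P_{s/2}$ is a contraction, so
\[
(q-1)\|P_sf-P_tf\|_q^2\le N(s)-N(t),\qquad N(u):=\|P_{u/2}f\|_q^2 .
\]
The function $N$ is nonincreasing with values in $[0,\|f\|_q^2]$. With $d=\lceil\log_2(t/s)\rceil$, we conclude by noting that $\sum_j\big(N(2^js)-N(2^jt)\big)\le\sum_j\big(N(2^js)-N(2^{j+d}s)\big)\le d\|f\|_q^2$.
\end{proof}

To pass to general wavelets we need a multiplier bound.

\begin{lemma}\label{lem:mult}
There are $C$ and $d$, depending only on $\M$, such that $\|F(tL)f\|_q\le C\|F\|_{C^d}\|f\|_q$ for all smooth $F$ supported in $[1/2,2]$, all $t>0$ and all $1\le q\le\infty$.
\end{lemma}

\begin{proof}
If $F$ is Schwartz and $F(0)=0$, the kernel $K_t$ of $F(t^2L)$ satisfies
\[
|K_t(x,y)|\le C_F\,t^{-n}(1+r(x,y)/t)^{-n-1}\qquad\text{for all }t>0;
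\]
see \cite{gm} and \cite[Lemma 2]{chuayang}. Balls of radius $s$ have measure at most $Cs^n$, so $\sup_t\sup_x\int|K_t(x,y)|\,d\mu(y)<\infty$. For fixed $t$, the map $F\mapsto\sup_x\int|K_t(x,y)|\,d\mu(y)$ is a continuous seminorm on the Fr\'echet space of smooth functions supported in $[1/2,2]$, since it involves finitely many eigenvalues. By the uniform boundedness principle, all these seminorms are bounded by one expression $C\|F\|_{C^d}$. The kernel is symmetric, so Schur's test applies.
\end{proof}

The square root $\psi$ need not be a Schwartz function; for heat wavelets, $\psi(\lambda)\sim\sqrt\lambda$ at $0$. The monotonicity of $G$ supplies the regularity we need.

\begin{lemma}\label{lem:symbol}
The function $\psi$ is smooth on $(0,\infty)$, and $\lambda^k|\psi^{(k)}(\lambda)|\le C_k\min(\lambda,\lambda^{-1})^{1/4}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
On $[1/2,1]$ let $h(s)=G(\lambda s)^2-G(\lambda)^2$. Then $0\le h\le\omega(\lambda)$, and each norm $\|h\|_{C^N}$ is bounded uniformly in $\lambda$. For $k\ge1$ we have $\lambda^k\omega^{(k)}(\lambda)=2^{-k}h^{(k)}(1/2)-h^{(k)}(1)$. The interpolation inequality $\|h\|_{C^k}\le C\|h\|_{C^0}^{1-k/N}\|h\|_{C^N}^{k/N}$ thus gives
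\begin{equation}\label{eq:flat}
\lambda^k|\omega^{(k)}(\lambda)|\le C_{k,\delta}\,\omega(\lambda)^{1-\delta}\qquad\text{for all }0<\delta<1 .
\end{equation}
Where $\omega>0$, the function $\lambda^k\psi^{(k)}$ is a linear combination of terms $\omega^{1/2-i}\prod_{a=1}^i\lambda^{k_a}\omega^{(k_a)}$ with $i\le k$. Taking $\delta=1/(4k)$ yields $\lambda^k|\psi^{(k)}|\le C_k\omega^{1/4}$ there. If $\omega(\lambda_0)=0$ with $\lambda_0>0$, then \eqref{eq:flat} shows that $\omega$ vanishes to infinite order at $\lambda_0$, so $\omega^{1/4}=O(|\lambda-\lambda_0|^2)$. By induction on $k$, every $\psi^{(k)}$ exists and vanishes at such points. The bound on $\omega$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:LP}
There is $A_0\ge1$, depending only on $\M$ and $G$, such that $W_q^2\le A_0/(q-1)$ for $1<q\le2$. For heat wavelets one can take $A_0=4$ on every $\M$.
\end{theorem}

\begin{proof}
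Choose a smooth $\zeta$ supported in $[1/2,2]$ with $\sum_l\zeta(2^{-l}\lambda)=1$ for $\lambda>0$. Put $F_l(s)=\psi(2^ls)\zeta(s)/(e^{-s}-e^{-2s})$. Lemma \ref{lem:symbol} gives $\|F_l\|_{C^d}\le C2^{-|l|/4}$, and
\[
\Psi_j=\sum_{l\in\Z}F_l(2^{j-l}L)\,(P_{2^{j-l}}-P_{2^{j-l+1}}).
\]
By Minkowski's inequality and Lemmas \ref{lem:heat} and \ref{lem:mult}, $W_q\le C(q-1)^{-1/2}\sum_l2^{-|l|/4}$.

For heat wavelets, write $1-\sqrt{1-x}=\sum_{k\ge1}b_kx^k$. Here $b_k>0$, $\sum_kb_k=1$, and $\sum_{k>N}b_k=\binom{2N}{N}4^{-N}\le(3N+1)^{-1/2}$. Then
\[
\psi(\lambda)=e^{-\lambda/2}\sqrt{1-e^{-\lambda}}=\sum_{k\ge1}b_k\big(e^{-\lambda/2}-e^{-(2k+1)\lambda/2}\big).
\]
Since $\lceil\log_2(2k+1)\rceil=2+\lfloor\log_2k\rfloor$, convexity of $\|\cdot\|_q^2$ and Lemma \ref{lem:heat} give
\[
(q-1)W_q^2\le2+\sum_{i\ge1}\sum_{k\ge2^i}b_k\le2+\sum_{i\ge1}2^{-(i+1)/2}<4 . \qedhere
\]
\end{proof}

\subsection{Scattering of Rapidly Oscillating Signals}

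Fix $x_0\in\M$ and let $\varphi=r(x_0,\cdot)$. The complement $\Omega$ of $x_0$ and its cut locus is open and has full measure. On $\Omega$, the function $\varphi$ is smooth and $|\nabla\varphi|=1$. For a function $h$ on $\T$ and an integer $k\ge0$, put
\[
h\osc k(x)=h(2^k\varphi(x)).
\]
Geodesic polar coordinates show that the distribution of $\varphi$ has a bounded, compactly supported density. Hence, uniformly in $k$,
\begin{equation}\label{eq:density}
\|h\osc k\|_1\le C\|h\|_1,\qquad\|h\osc k\|_2\le C\|h\|_2 .
\end{equation}

\begin{lemma}\label{lem:osc}
Let $a\in\Lb^\infty(\M)$. As $k\to\infty$:
\begin{enumerate}
\item[(i)] $\int_\M a\,h\osc k\,d\mu\to\int_\M a\,d\mu\int_\T h$ for every $h\in\Lb^1(\T)$;
\item[(ii)] $\|\Psi_{j-2k}(a\,h\osc k)-a\,(\Psi_jh)\osc k\|_2\to0$ for every $h\in\Lb^2(\T)$ and $j\in\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:density} and density, we may assume in both parts that $h(\theta)=e^{i\ell\theta}$ with $\ell\in\Z$. The image of $a\,d\mu$ under $\varphi$ is absolutely continuous, so (i) is the Riemann--Lebesgue lemma.

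In (ii), the norm is now at most $2\|a\|_2$, so we may also assume $a\in C_c^\infty(\Omega)$. For $u_k=ae^{i\ell2^k\varphi}$, the identity $|\nabla\varphi|=1$ gives $\|(4^{-k}L-\ell^2)u_k\|_2=O(2^{-k})$. As $\psi$ is bounded and continuous, for each $\delta>0$ there is $C_\delta$ such that $|\psi(2^j\lambda)-\psi(2^j\ell^2)|\le\delta+C_\delta|\lambda-\ell^2|$ for $\lambda\ge0$. The spectral theorem gives
\[
\limsup_k\|\Psi_{j-2k}u_k-\psi(2^j\ell^2)u_k\|_2\le\delta\|a\|_2 .
\]
Since $\Psi_jh=\psi(2^j\ell^2)h$ and $\delta$ is arbitrary, (ii) follows.
\end{proof}

\begin{lemma}\label{lem:step}
Let $w\in\Lb^\infty(\T)$ have mean zero, let $v,a\in\Lb^\infty(\M)$, and put $f_k=v+a\,w\osc k$. For $1\le q\le2$ and nonempty paths $p,p'$, as $k\to\infty$,
\begin{align}
\|U[p']f_k\|_q&\to\|U[p']v\|_q,\label{eq:a}\\
\|U[p-2k]f_k\|_q&\to\|U[p]w\|_q\,\|a\|_q,\label{eq:b}\\
\|U[p-2k,p']f_k\|_q&\to\|U[p]w\|_1\,\big\|U[p']|a|\big\|_q.\label{eq:c}
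\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:osc}(i) and \eqref{eq:density}, $f_k\to v$ weakly in $\Lb^2(\M)$. The map $U[p']$ begins with a compact linear operator, so it takes weakly convergent sequences to norm convergent ones. This proves \eqref{eq:a}.

Lemma \ref{lem:osc}(ii) with $h=1$ gives $\Psi_{j-2k}v\to0$. Each $U[j]$ is nonexpansive on $\Lb^2(\M)$, so repeated use of Lemma \ref{lem:osc}(ii) gives
\[
\big\|U[p-2k]f_k-|a|\,(U[p]w)\osc k\big\|_2\to0 .
\]
Applying Lemma \ref{lem:osc}(i) to $|a|^q$ and $(U[p]w)^q$ proves \eqref{eq:b}. It also follows that $U[p-2k]f_k\to\|U[p]w\|_1|a|$ weakly, which proves \eqref{eq:c}.
\end{proof}

We need to know how many layers the cascade spends on one oscillation. For a real $w$ on $\T$ with mean zero and $\|w\|_2=1$, set
\[
E_m=\sum_{|p|=m}\|U[p]w\|_2^2,\qquad \nu_w(m)=\sum_{|p|=m}\|U[p]w\|_1^2,\qquad m\ge1 .
\]
By \eqref{eq:frame}, $E_1=1$ and
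\begin{equation}\label{eq:energy}
E_{m+1}=E_m-\nu_w(m)=\sum_{|p|=m}\sum_{\ell\ne0}|\widehat{U[p]w}(\ell)|^2 .
\end{equation}
So if $\sum_mE_m<\infty$, then $\nu_w$ is a probability distribution on $\{1,2,\dots\}$ with mean $\sum_mE_m$. Energy decay is known in several Euclidean settings \cite{waldspurger,fg,getter}. We prove directly the two cases on $\T$ that we use.

\begin{lemma}\label{lem:depth}
\begin{enumerate}
\item[(i)] If $w=\sqrt2\cos$, then $\nu_w(1)=8/\pi^2$ and $\sum_mE_m\le12$.
\item[(ii)] If $w=\operatorname{sgn}\cos$, then $\nu_w(1)>0$ and $\sum_mE_m<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\nu_w(1)=\sum_j\omega(2^j)\|w\|_1^2=8/\pi^2$. The modulus does not increase the $\Lb^2$ norm of the derivative, so $\sum_{|p|=m}\|(U[p]w)'\|_2^2\le\|w'\|_2^2=1$. As in the proof of Nash's inequality, split the sum in \eqref{eq:energy} at $|\ell|=R$ to get $E_{m+1}\le2R(E_m-E_{m+1})+R^{-2}$. The choice $R=2/\sqrt{E_m}$ gives
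\[
E_{m+1}\le8\big(\sqrt{E_m}-\sqrt{E_{m+1}}\big)+E_m/4,
\]
which also holds if $E_m=0$. Summing over $m$, every partial sum $\Sigma$ of $\sum_mE_m$ satisfies $\Sigma-1\le8+\Sigma/4$. Hence $\Sigma\le12$.

(ii) Since $E_1=1$, we have $\nu_w(1)>0$. For real $u\in\Lb^2(\T)$ let $\rho_u(t)=\int_\T u(\cdot)\,u(\cdot+t)$, and define
\[
Q(u)=\int_\R\frac{\rho_u(0)-\rho_u(t)}{|t|^{4/3}}\,dt=c_0\sum_\ell|\ell|^{1/3}|\hat u(\ell)|^2,\qquad c_0>0 .
\]
Let $\kappa(t)=|t|^{1/3}e^{-|t|}$, so that $0\le R^{4/3}\kappa(Rt)\le|t|^{-4/3}$ for all $R>0$. We have $\rho_{|u|}\ge|\rho_u|$, with equality at $0$. Hence, if $Q(u)<\infty$,
\begin{equation}\label{eq:gain}
Q(u)-Q(|u|)\ge-\int_\R\rho_u(t)R^{4/3}\kappa(Rt)\,dt=-\sum_\ell R^{1/3}\hat\kappa(\ell/R)|\hat u(\ell)|^2 .
\end{equation}
Here $\hat\kappa(\xi)=2\Gamma(4/3)(1+\xi^2)^{-2/3}\cos(\frac43\arctan\xi)$. The cosine tends to $-1/2$ as $\xi\to\infty$, so there are $c,C>0$ with
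\[
-\xi^{-1/3}\hat\kappa(\xi)\ge\xi^{-5/3}\big(c-C\mathbf 1_{\{\xi\le C\}}\big),\qquad\xi>0 .
\]
Apply \eqref{eq:gain} to the mean zero function $\Psi_ju$ with $R=\delta2^{-j/2}$, and sum over $j$. For $\ell\ne0$, write $\lambda_j=2^j\ell^2$ and $\xi_j=\sqrt{\lambda_j}/\delta$. The coefficient of $|\ell|^{1/3}|\hat u(\ell)|^2$ on the right is at least
\[
c\,\delta^{5/3}\sum_j\omega(\lambda_j)\lambda_j^{-5/6}-C\sum_{\xi_j\le C}\omega(\lambda_j)\xi_j^{-5/3}\ \ge\ c'\delta^{5/3}-C'\delta^2,
\]
with $c',C'>0$ independent of $\ell$. For the first sum we used $\sum_{\lambda_j\le T}\omega(\lambda_j)\ge1-G(T/2)^2\ge1/2$ for a large fixed $T$. For the second we used $\omega(\lambda_j)\le C\delta^2\xi_j^2$.

Fix $\delta$ so small that this lower bound is positive. Since $\sum_jQ(\Psi_ju)=Q(u)$, we obtain $\sum_jQ(U[j]u)\le\alpha Q(u)$ for some $\alpha\in(0,1)$. Finally $Q(w)<\infty$, because $\hat w(\ell)=O(1/|\ell|)$. Now \eqref{eq:energy} gives $E_{m+1}\le\alpha^mQ(w)/c_0$.
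\end{proof}

\subsection{Transference from the Discrete Cube}

Let $\varepsilon_1,\dots,\varepsilon_N$ be the coordinates on $\{-1,1\}^N$, with the uniform measure. For a real function $F$ on the cube and a nonempty set $I=\{i_1>\dots>i_l\}$, define
\[
D_iF=\big|\E[\varepsilon_iF\mid\varepsilon_1,\dots,\varepsilon_{i-1}]\big|,\qquad D_IF=D_{i_l}\cdots D_{i_1}F .
\]
This is a scattering cascade with martingale differences in place of wavelets. From now on, $\nu$ denotes the distribution $\nu_w$ for $w=\operatorname{sgn}\cos$. Its mean is $\bar\nu<\infty$, and $\nu^{*l}$ is its $l$-fold convolution. These depend only on $G$.

\begin{theorem}\label{thm:transfer}
Let $1\le q\le2$, $v\in\Lb^\infty(\M)$ and $F,F':\{-1,1\}^N\to\R$. There are measurable maps $\Theta_s:\M\to\{-1,1\}^N$, $s=1,2,\dots$, whose distributions converge to the uniform one, such that for every $m\ge1$,
\[
\liminf_{s\to\infty}\big\|\Sb_q^m(v+F\circ\Theta_s)-\Sb_q^m(F'\circ\Theta_s)\big\|_{\ell^2}^2\ge\sum_{I\ne\emptyset}\nu^{*|I|}(m)\big(\|D_IF\|_q-\|D_IF'\|_q\big)^2 .
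\]
\end{theorem}

\begin{proof}
Let $w=\operatorname{sgn}\cos$ and $\Theta=(w\osc{k_1},\dots,w\osc{k_N})$. Write $\operatorname{Lim}$ for the iterated limit in which first $k_N\to\infty$, then $k_{N-1}\to\infty$, and so on. By Lemma \ref{lem:osc}(i), the iterated limit of the distribution of $\Theta$ is uniform. We claim that, for $I=\{i_1>\dots>i_l\}$ and nonempty paths $p_1,\dots,p_l$,
\begin{equation}\label{eq:coeff}
\operatorname{Lim}\big\|U[p_1-2k_{i_1},\dots,p_l-2k_{i_l}](v+F\circ\Theta)\big\|_q=\|D_IF\|_q\,\|U[p_l]w\|_q\prod_{b<l}\|U[p_b]w\|_1 .
\end{equation}

We prove this for all $v$ and $F$ by induction on $N$. Write $F=F_0+\varepsilon_NF_1$, where $F_0$ and $F_1$ do not involve $\varepsilon_N$. Then $D_NF=|F_1|$ and
\[
v+F\circ\Theta=(v+F_0\circ\Theta)+(F_1\circ\Theta)\,w\osc{k_N},
\]
so Lemma \ref{lem:step} computes the limit in $k_N$. There are three cases.
\begin{itemize}
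\item If $i_1<N$, then \eqref{eq:a} replaces $F$ by $F_0$. As $D_IF=D_IF_0$, the induction hypothesis applies.
\item If $I=\{N\}$, then \eqref{eq:b} gives $\|U[p_1]w\|_q\|F_1\circ\Theta\|_q$, and $\operatorname{Lim}\|F_1\circ\Theta\|_q=\|D_NF\|_q$. This also covers $N=1$.
\item If $i_1=N$ and $l>1$, then \eqref{eq:c} gives $\|U[p_1]w\|_1$ times the coefficient of $|F_1|\circ\Theta$ along the remaining path. The induction hypothesis applies to $|F_1|$ with $v=0$.
\end{itemize}
This proves \eqref{eq:coeff}.

Given finitely many of these iterated limits, for $v+F\circ\Theta$ and for $F'\circ\Theta$, we can approximate them all by choosing $k_1,k_2,\dots,k_N$ successively large. There are countably many in total. So there is a sequence of tuples $(k_1,\dots,k_N)$, with all gaps $k_{i+1}-k_i$ tending to infinity, along which they are all ordinary limits. This defines $\Theta_s$.

Take any finite collection of data $(I,p_1,\dots,p_l)$ with $\sum_b|p_b|=m$. The corresponding paths in \eqref{eq:coeff} are distinct for large $s$, since each entry stays within bounded distance of exactly one $-2k_i$. Sum the squared differences of these coefficients, use $\|U[p_l]w\|_q\ge\|U[p_l]w\|_1$, and let the collection increase. For fixed $I$, the weights $\prod_{b\le l}\|U[p_b]w\|_1^2$ sum to $\nu^{*l}(m)$.
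\end{proof}

\section{Sharp Bounds for Nonwindowed Geometric Scattering}

With these tools in hand, we turn to a single layer of the transform.

\subsection{The $q$-nonwindowed Transform for $1<q\le2$}

\begin{theorem}\label{thm:main}
Let $A_0$ be the constant of Theorem \ref{thm:LP}, so that $A_0=4$ for heat wavelets. For all $1<q\le2$ and $m\ge1$,
\[
\max\Big\{\frac{8}{\pi^2(q-1)},\,1+\frac{2-q}{15(q-1)}\Big\}\le B_m(q)^{2/m}\le\Lambda_m(q)^{2/m}\le\min\Big\{\frac{A_0}{q-1},\,1+3A_0\frac{2-q}{q-1}\Big\}.
\]
\end{theorem}

\begin{proof}
We begin with the upper bounds. By \eqref{eq:iterate} and Theorem \ref{thm:LP}, $\Lambda_m(q)^{2/m}\le W_q^2\le A_0/(q-1)$. For $q\le3/2$ this implies the second upper bound too. For $3/2\le q\le2$, apply the Riesz--Thorin theorem for mixed norms \cite{bp} to the linear map $f\mapsto(\Psi_jf)_j$ from $\Lb^q$ to $\ell^2(\Lb^q)$. With $\theta=3(2-q)/q\in[0,1]$, it gives
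\[
W_q^2\le W_{3/2}^{2\theta}W_2^{2(1-\theta)}\le(2A_0)^\theta\le1+2A_0\theta\le1+3A_0\frac{2-q}{q-1}.
\]

For the lower bounds, write $\sigma_l(f)=\|\Sb_q^lf\|_{\ell^2}^2$ and $\sigma_0(f)=\|f\|_q^2$. The identity $\sigma_{l+l'}(f)=\sum_{|p|=l}\sigma_{l'}(U[p]f)$ shows that $B_{l+l'}(q)\le B_l(q)B_{l'}(q)$. Fix $z>0$ with $z^mB_m(q)^2<1$, and define
\[
\mathcal Z(f)=\sum_{l\ge0}z^l\sigma_l(f),\qquad K=\sup\Big\{\frac{\mathcal Z(f)}{\|f\|_q^2}:\ f\in\Lb^\infty(\M),\ f\ge0,\ f\ne0\Big\}.
\]
Then $K\ge1$, and submultiplicativity shows that $K<\infty$.

Let $w=\sqrt2\cos$ and $\Phi(z)=\sum_{l\ge1}\nu_w(l)z^l$. For a bounded $a\ge0$ and $0<\delta<1/2$, consider the nonnegative signals $f_k=a+\delta a\,w\osc k$. By Lemma \ref{lem:osc}(i),
\[
\|f_k\|_q\to\|a\|_q\|1+\delta w\|_q\ge\|a\|_q .
\]
Any finitely many of the paths $p'$, $p-2k$ and $(p-2k,p')$ are distinct for large $k$, so their contributions to $\liminf_k\mathcal Z(f_k)$ can be added. The term $l=0$ and the paths in \eqref{eq:a} contribute at least $\mathcal Z(a)$. The paths in \eqref{eq:b} and \eqref{eq:c} contribute at least $\delta^2\Phi(z)\mathcal Z(a)$. Hence
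\[
\big(1+\delta^2\Phi(z)\big)\mathcal Z(a)\le\liminf_k\mathcal Z(f_k)\le K\|a\|_q^2\,\|1+\delta w\|_q^2 .
\]
Divide by $\|a\|_q^2$, take the supremum over $a$, and cancel $K$. This leaves
\[
1+\delta^2\Phi(z)\le\|1+\delta w\|_q^2=1+(q-1)\delta^2+O(\delta^3),
\]
so $\Phi(z)\le q-1$. In particular $z\le1$, since $\Phi$ is strictly increasing where finite and $\Phi(1)=1$.

By Lemma \ref{lem:depth}(i), $\Phi(z)\ge8z/\pi^2$ and $\Phi(z)\ge1-12(1-z)$. Therefore
\[
\frac1z\ge\frac{8}{\pi^2(q-1)},\qquad\frac1z-1=(1-z)\,\frac1z\ge\frac{2-q}{12}\cdot\frac8{\pi^2(q-1)}\ge\frac{2-q}{15(q-1)} .
\]
These hold whenever $1/z>B_m(q)^{2/m}$, which proves the lower bounds.
\end{proof}

The theorem also removes the hypothesis $c_1c_2<2$ from the diffeomorphism stability result of \cite[Section 5.1]{chuayang}, where it is used only through \eqref{eq:CY}.

\subsection{The $1$-nonwindowed Transform}

Let $h^*$ be the nonincreasing rearrangement of $|h|$ on $(0,1)$. The Zygmund space $\Lb\log^{m/2}\Lb$ has the norm
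\[
\|h\|_{(m)}=\int_0^1h^*(t)\log^{m/2}(e/t)\,dt .
\]
We use two standard properties of a rearrangement invariant Banach function space $X$ on $\M$ \cite[Chapters 1 and 2]{bs}. First, $\|h\|_1\le C\|h\|_X$. Second, $\|g\|_X\le\|h\|_X$ whenever $\int_0^tg^*\le\int_0^th^*$ for all $t$.

\begin{theorem}\label{thm:endpoint}
For all $m\ge1$ and $f,g\in\Lb\log^{m/2}\Lb$,
\[
\|\Sb_1^mf-\Sb_1^mg\|_{\ell^2}\le12A_0^{m/2}\|f-g\|_{(m)} .
\]
Conversely, let $X$ be a rearrangement invariant Banach function space on $\M$ such that $\|\Sb_1^mf\|_{\ell^2}\le C\|f\|_X$ for all bounded $f$. Then $X$ embeds continuously in $\Lb\log^{m/2}\Lb$.
\end{theorem}

\begin{proof}
Let $h=f-g$, $y_0=0$, and $y_k=h^*(e^{-k})$ for $k\ge1$. Put $h_k=h\mathbf 1_{\{y_{k-1}<|h|\le y_k\}}$. This function is supported on a set of measure at most $e^{1-k}$, so $\|h_k\|_{1+1/k}\le e^{2-k}y_k$. Let $g_k=g+h_1+\dots+h_k$. By \eqref{eq:iterate} and Theorem \ref{thm:LP} with $q=1+1/k$,
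\[
\|\Sb_1^mg_k-\Sb_1^mg_{k-1}\|_{\ell^2}\le(A_0k)^{m/2}e^{2-k}y_k\le\frac{e^2A_0^{m/2}}{1-e^{-1}}\int_{e^{-k-1}}^{e^{-k}}h^*(t)\log^{m/2}(e/t)\,dt .
\]
Since $g_k\to f$ in $\Lb^1(\M)$, each scattering coefficient converges. Summing over $k$ and using Fatou's lemma proves the first claim, as $e^2/(1-e^{-1})<12$.

For the converse, let $h\in X$, define $y_k$ as above, and put $a_k=e^{-k}(y_k-y_{k-1})\ge0$. Then
\begin{equation}\label{eq:sandwich}
\sum_{k\ge1}a_ke^k\mathbf 1_{(0,e^{-k}]}\le h^*\le\sum_{k\ge1}a_ke^k\mathbf 1_{(0,e^{1-k})}.
\end{equation}
The right inequality gives $\|h\|_{(m)}\le C_m\sum_ka_kk^{m/2}$, so it suffices to bound this sum by a multiple of $\|h\|_X$. For $N\ge m$, consider the following Riesz products on the cube and their weighted sum:
\[
R_k=\prod_{i=1}^N\Big(1+\sqrt{\tfrac{k}{3N}}\,\varepsilon_i\Big),\qquad F=\sum_{k=1}^Na_kR_k .
\]
All factors are positive, so the absolute values in $D_IF$ have no effect. For $|I|=m$ we get $\|D_IF\|_1=(3N)^{-m/2}\sum_{k\le N}a_kk^{m/2}$. Apply Theorem \ref{thm:transfer} with $v=0$ and $F'=0$. As $\nu^{*m}(m)=\nu(1)^m$ and $\binom Nm\ge(N/m)^m$, it gives
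\begin{equation}\label{eq:riesz}
\liminf_s\|\Sb_1^m(F\circ\Theta_s)\|_{\ell^2}\ge\Big(\frac{\nu(1)}{3m}\Big)^{m/2}\sum_{k\le N}a_kk^{m/2}.
\end{equation}

Take $s$ so large that the distribution of $\Theta_s$ is at most twice the uniform one. Split $F\circ\Theta_s=f^\flat+f^\sharp$, where $f^\flat=\sum_{k\le N}a_k(R_k\mathbf 1_{\{R_k\le e^k\}})\circ\Theta_s$. Since $\E R_k=1$, the left inequality in \eqref{eq:sandwich} gives
\[
\int_0^t(f^\flat)^*\le\sum_ka_k\min(2,e^kt)\le2\int_0^th^* .
\]
Hence $\|f^\flat\|_X\le2\|h\|_X$. Next, $\E R_k^3=(1+k/N)^N\le e^k$, so $\E[R_k^2\mathbf 1_{\{R_k>e^k\}}]\le1$. Hence $\|f^\sharp\|_2\le2\sum_ka_k\le2\|h\|_1$. By \eqref{eq:iterate} with $q=2$,
\[
\|\Sb_1^m(F\circ\Theta_s)\|_{\ell^2}\le\|\Sb_1^mf^\flat\|_{\ell^2}+\|f^\sharp\|_2\le C'\|h\|_X .
\]
Compare this with \eqref{eq:riesz} and let $N\to\infty$.
\end{proof}

\section{Stability Across Layers}

Theorem \ref{thm:main} rules out a bound at infinite depth on $\Lb^q(\M)$. One might still hope for such a bound on $\Lb^2(\M)$, where it holds for $q=1$ \cite{geometric,measure}. We show that it fails for each $q>1$, and by how much. Write $\Sb_q^{\le M}f=(\Sb_q^mf)_{1\le m\le M}$.

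\begin{theorem}\label{thm:layers}
Let $1<q\le2$ and $M\ge1$. For all $f,g\in\Lb^2(\M)$,
\[
\|\Sb_q^{\le M}f\|_{\ell^2}\le M^{1-1/q}\|f\|_2,\qquad\|\Sb_q^{\le M}f-\Sb_q^{\le M}g\|_{\ell^2}\le M^{1/2}\|f-g\|_2 .
\]
Both powers are optimal, even for the $\Lb^\infty$ norm. More precisely, there is $c=c(q,G)>0$ such that for each $M$ there are bounded signals $f_0\ne0$ and $f\ne g$ with
\[
\|\Sb_q^{\le M}f_0\|_{\ell^2}\ge cM^{1-1/q}\|f_0\|_\infty,\qquad\|\Sb_q^{\le M}f-\Sb_q^{\le M}g\|_{\ell^2}\ge cM^{1/2}\|f-g\|_\infty .
\]
\end{theorem}

\begin{proof}
Put $\gamma=2-2/q\in(0,1]$. The Lipschitz bound follows from \eqref{eq:iterate} with exponent $2$, since $\|\cdot\|_q\le\|\cdot\|_2$. Telescoping \eqref{eq:frame} gives $\sum_{|p|\ge1}\|U[p]f\|_1^2\le\|f\|_2^2$, while $\sum_{1\le|p|\le M}\|U[p]f\|_2^2\le M\|f\|_2^2$. The norm bound now follows from $\|u\|_q\le\|u\|_1^{1-\gamma}\|u\|_2^\gamma$ and H\"older's inequality.

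\medskip\noindent\emph{Step 1: reduction to the cube.}
If $M<4\bar\nu$, both lower bounds follow from Theorem \ref{thm:transfer} with $N=m=1$, $F=\varepsilon_1$, $F'=0$ and $v=0$. Otherwise let $d=\lfloor M/(2\bar\nu)\rfloor-1$, so that $d\ge1$ and $d\ge M/(6\bar\nu)$. By Markov's inequality, $\sum_{m\le M}\nu^{*l}(m)\ge1/2$ for $l\le d+1$. Theorem \ref{thm:transfer} then gives
\begin{equation}\label{eq:reduce}
\liminf_s\big\|\Sb_q^{\le M}(v+F\circ\Theta_s)-\Sb_q^{\le M}(F'\circ\Theta_s)\big\|_{\ell^2}^2\ge\frac12\sum_{1\le|I|\le d+1}\big(\|D_IF\|_q-\|D_IF'\|_q\big)^2 .
\end{equation}
It remains to choose $F$ and $F'$.

\medskip\noindent\emph{Step 2: a critical branching process.}
Assign a sign to each non-root vertex of the binary tree of depth $d$, and order the signs so that deeper vertices come first. For a vertex $x$, let $Y_x$ count the leaves of the subtree at $x$ that are joined to $x$ by a path whose signs, apart from that of $x$, all equal $+1$. Write $Y$ for the value at the root.

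If $x$ has depth $d-i$, then $Y_x$ is distributed as the $i$-th generation $Z_i$ of a Galton--Watson process with $\mathrm{Binomial}(2,1/2)$ offspring. Thus $\E Z_i=1$ and $\E Z_i^2=1+i/2$. The probabilities $\tau_i=\mathbb P(Z_i>0)$ satisfy $\tau_0=1$ and $\tau_{i+1}=\tau_i-\tau_i^2/4$, so $1/\tau_i\ge1+i/4$. By H\"older's inequality,
\[
\|Z_i\|_q^2\ge\tau_i^{-\gamma}\ge(i+1)^\gamma/4 .
\]

Suppose $y$ is a descendant of $x$ lying $b\ge1$ levels below it. The coefficient of $\varepsilon_y$ in $Y_x$ is $Y_y/2$ times the indicator that the $b-1$ intermediate signs equal $+1$. Those signs come after $\varepsilon_y$, whereas $Y_y$ depends on earlier signs. Hence $D_yY_x=2^{-b}Y_y$.

It follows that $D_IY=2^{-b}Y_y$ whenever $I$ consists of a vertex $y$ of depth $b$ and some of its non-root ancestors. For each $b$ there are $2^b\cdot2^{b-1}$ such sets, so
\begin{equation}\label{eq:GW}
\sum_{1\le|I|\le d}\|D_IY\|_q^2\ge\frac12\sum_{b=1}^d\|Z_{d-b}\|_q^2\ge\frac{d^{1+\gamma}}{16}\ge\frac{d^\gamma}{32}\|Y\|_2^2 .
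\end{equation}

\medskip\noindent\emph{Step 3: a bounded example.}
Take $K$ independent copies $Y^1,\dots,Y^K$ of $Y$ and further signs $\eta_1,\dots,\eta_K$. List the signs of $Y^1$ first, then $\eta_1$, then the signs of $Y^2$, then $\eta_2$, and so on. Let $\delta=(2K\|Y\|_2^2)^{-1/2}$, with $K$ so large that $\delta\|Y\|_\infty\le1$. Define
\[
X_i=\delta\sum_{j\le i}\eta_jY^j,\qquad J_i=\mathbf 1_{\{|X_j|\le1\text{ for all }j<i\}},\qquad F=\delta\sum_{i\le K}J_i\eta_iY^i .
\]
Then $F$ is the martingale $(X_i)$ stopped on leaving $[-1,1]$, so $|F|\le2$. As $\E X_K^2=1/2$, Kolmogorov's maximal inequality gives $\mathbb P(J_i=1)\ge1/2$, whence $\|J_i\|_q^2\ge1/4$.

The operator $D$ belonging to $\eta_i$ sends $F$ to $\delta J_iY^i$. Applying $D_I$ next, for a set $I$ of signs of $Y^i$, gives $\delta J_iD_IY^i$. The factors $J_i$ and $D_IY^i$ are independent, so \eqref{eq:GW} yields
\begin{equation}\label{eq:bounded}
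\sum_{1\le|I|\le d+1}\|D_IF\|_q^2\ge\frac{K\delta^2}4\cdot\frac{d^\gamma}{32}\|Y\|_2^2=\frac{d^\gamma}{256}.
\end{equation}
With $v=0$ and $F'=0$ in \eqref{eq:reduce}, this proves the first lower bound. When $q=2$ it proves the second as well.

\medskip\noindent\emph{Step 4: a perturbation seen by every layer.}
Let $1<q<2$. Put $\chi_0=1$ and $\chi_i=\varepsilon_1\cdots\varepsilon_i$. For $0<\beta\le1/5$, define
\[
u_0=3,\qquad u_i=3+\chi_{i-1}+\beta\varepsilon_iu_{i-1}.
\]
By induction, $1\le u_i\le5$. For $i\ge2$, the sign $\chi_{i-1}$ is uniform and independent of $\chi_{i-2}$, and $u_{i-1}=3+\chi_{i-2}+O(\beta)$. Taylor's formula gives, uniformly in $i\ge2$,
\begin{align*}
\E[u_i^{q-1}\chi_i]&=(q-1)\beta\,\E\big[\chi_{i-1}(3+\chi_{i-1})^{q-2}u_{i-1}\big]+O(\beta^2)\\
&=\tfrac12(q-1)\beta\,(4^{q-2}-2^{q-2})\,\E[3+\chi_{i-2}]+O(\beta^2).
\end{align*}
We may therefore fix $\beta=\beta(q)$ and $c_q>0$ such that, for all $i\ge2$ and $a>0$,
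\[
\Big|\frac{d}{dt}\Big|_{t=0}\|au_i+t\chi_i\|_q\Big|=\frac{|\E[u_i^{q-1}\chi_i]|}{\|u_i\|_q^{q-1}}\ge2c_q .
\]
Take $N=d+2$, $F=u_N+t\chi_N$ and $F'=u_N$, where $0<t<\beta^N$. For $1\le l\le d$ and $I_l=\{N-l+1,\dots,N\}$, induction on $l$ gives
\[
D_{I_l}F=\beta^lu_{N-l}+t\chi_{N-l},\qquad D_{I_l}F'=\beta^lu_{N-l},
\]
because these functions are positive. For small $t$, the right side of \eqref{eq:reduce} is thus at least $dc_q^2t^2/2$. Since $|F-F'|=t$ everywhere, the second lower bound follows.
\end{proof}

\begin{corollary}
For $f$ in a dense $G_\delta$ subset of $C(\M)$, we have $\sum_{m\ge1}\|\Sb_q^mf\|_{\ell^2}^2=\infty$ for every $q\in(1,2]$.
\end{corollary}

\begin{proof}
Call the sum $\Sigma_q(f)$. It is lower semicontinuous on $\Lb^2(\M)$, so $\{\Sigma_q>R\}$ is open in $C(\M)$ for each $R$. To see that this set is dense, let $v\in C(\M)$ and $\delta>0$. Apply \eqref{eq:reduce} to $\delta F$ and $F'=0$, with $F$ as in \eqref{eq:bounded} and $M$ large. We obtain $h$ with $|h|\le2\delta$ and $\Sigma_q(v+h)>R$. For small $t$, the continuous function $P_th$ has the same two properties. Now apply Baire's theorem with $R\in\mathbb N$ and $q=1+1/k$, and note that $\Sigma_q$ is nondecreasing in $q$.
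\end{proof}

\section{Conclusions and Future Work}

On every closed connected manifold, the Lipschitz constant of $m$-layer scattering moments is now known up to the value of the constant $c$ in $(1+c\frac{2-q}{q-1})^{m/2}$. We have also found the optimal rearrangement invariant domain at $q=1$, and the exact orders of growth when the layers are combined.

Two questions remain. We have not computed the limit of $\Lambda_m(q)^{1/m}$ exactly; for heat wavelets our bounds on this quantity differ by a factor of at most $\pi/\sqrt2$. It would also be useful to characterize the filters $G$ for which the constant $A$ in \eqref{eq:intro} can be chosen independently of $\M$.

\end{document}
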